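# How Many State Variables Make a Locally Ideal UC Formulation Ideal? A Fine–Wilf Threshold

Claude

*Autonomous unpublished manuscript*

*Abstract*—High dimensional formulations of unit commitment (UC) add state variables to describe a unit tightly on a window of a few periods. We ask how many such variables are needed to obtain the convex hull over the whole horizon, when any variables and any convex constraints are allowed. For quadratic costs the answer is arithmetic. Let a unit have output range $\Delta$ and commensurable ramp limits $a$ and $b$. A bounded number of variables per period suffices if and only if $\Delta\le a+b-\gcd(a,b)$. In that case we give an ideal conic formulation whose size is linear in the horizon $T$, where the known general formulations are cubic. Otherwise the number of variables that must link past and future is $\Theta(T)$. For linear and piecewise linear costs, a bounded number suffices if and only if $a/b$ is rational or $\Delta<a+b$.

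## NOMENCLATURE

Operator:

- $[\cdot]^+$: $\max(0,\cdot)$.

Constants:

- $T$: Number of periods.
- $\Delta$: Maximum output minus minimum output, $\Delta>0$.
- $a,b$: Ramp-up and ramp-down limits, both positive.
- $\sigma,\delta$: Startup and shutdown limits above minimum output, in $[0,\Delta]$.
- $L,\ell$: Minimum up and down times, both at least 1.
- $g$: For rational $a/b$, the largest number of which $a$ and $b$ are integer multiples.
- $\rho$: $\min\{a,b\}/(a+b)$.

Variables:

- $u_t,s_t$: Commitment and startup status in period $t$.
- $p_t$: Output above the minimum in period $t$.
- $z_t$: State vector passed from period $t$ to period $t+1$.

## I. INTRODUCTION

The UC problem is commonly solved by mixed integer programming, and the effort depends on how tightly and compactly each unit is described. The tightest description, called *ideal*, gives the convex hull of the unit's schedules and the convex envelope of its cost.

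Without ramping limits, small ideal formulations are known [3]–[5]. With ramping limits, most explicit results cover two or three periods [6], [7], including the recent two-period hulls in [9], [10]. Yang et al. [1] proposed a systematic way to tighten such local descriptions: introduce state variables for the on/off patterns of a three-period window, and slide the window along the horizon. This was extended to longer windows in [2]. Their approach raises the question of how high the dimension must be before a locally ideal model becomes ideal.

We answer this question for every choice of state variables. The deciding condition is

$$\Delta\le a+b-g\ \text{ if } a/b \text{ is rational},\qquad \Delta<a+b\ \text{ otherwise}.\tag{1}$$

The quantity $a+b-\gcd(a,b)$ is the bound in the periodicity theorem of Fine and Wilf [14]. It arises here, as there, from walks with steps $+a$ and $-b$ in an interval. We make three contributions.

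1) Under (1), we construct an ideal sliding-window formulation of size $O(T)$ for every convex production cost (Theorem 1).

2) If (1) fails and the cost is strictly convex, we prove that $\Theta(T)$ state variables are necessary and sufficient (Theorem 2). This covers every unit with $a=b<\Delta$.

3) We determine exactly when a bounded state suffices for linear and piecewise linear costs (Theorem 3).

Section II defines the problem and reviews the known ideal formulations. Section III derives the results, Section IV gives examples, and Section V concludes. Theorem 3 is proved in the Appendix.

## II. THE SINGLE-UNIT PROBLEM AND ITS KNOWN FORMULATIONS

### A. Schedules and costs

A *dispatch* on an interval of periods is a sequence with

$$0\le p_t\le\Delta,\qquad -b\le p_{t+1}-p_t\le a.\tag{2}$$

A *run* is a maximal interval on which $u_t=1$. A *schedule* is a vector $x=(x_1,\dots,x_T)$, with $x_t=(u_t,s_t,p_t)$ and $u,s$ binary, that obeys the following rules:

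- $s_t=1$ exactly when a run begins at $t$, and $p_t=0$ outside the runs.
- On each run $[i,j]$, $p$ is a dispatch, with $p_i\le\sigma$ if $i>1$ and $p_j\le\delta$ if $j<T$.
- A run containing neither $1$ nor $T$ has at least $L$ periods, and at least $\ell$ off periods separate consecutive runs.

As in the polyhedral analysis of [1], the unit's history is neglected. The cost is $C(x)=\sum_t f(p_t)$, where $f:\mathbb R\to\mathbb R$ is convex and $f(0)=0$. No-load costs and constant startup costs are linear in $x$ and change none of the results. Startup costs that depend on the down time are not considered.

The convex envelope of the cost is

$$\hat C(x)=\min\{\mathbb E\,C(X): X\text{ is a random schedule},\ \mathbb EX=x\},\tag{3}$$

with value $+\infty$ outside the convex hull. The set of schedules is compact, so $\hat C$ is lower semicontinuous, and a finite minimum is attained by a finitely supported $X$.

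### B. State variables

A *staged formulation* consists of convex functions $F_t(z_{t-1},x_t,z_t)$ with values in $\mathbb R\cup\{+\infty\}$, where $z_t\in\mathbb R^{r_t}$ and $r_0=0$. Infinite values encode constraints. The formulation is *ideal* if

$$\hat C(x)=\inf_z\sum_{t=1}^T F_t(z_{t-1},x_t,z_t)\quad\text{for all }x.\tag{4}$$

The *state dimension* $R(T)$ of the unit is the least value of $\max_{t<T}r_t$ over all ideal staged formulations. Storing the whole past in $z_t$ gives $R(T)\le3T$.

An *$M$-period window model*, $M\ge2$, attaches each variable to a period and lets each convex constraint and cost term involve at most $M$ consecutive periods. The single-unit relaxations in [1], [2] have this form once $M$ covers their longest constraint. Such a model is staged: let $z_t$ hold the variables of periods $t-M+2,\dots,t$.

### C. State-of-the-art ideal formulations

For general data, [11], [12] obtain the convex hull by copying the outputs for every possible run, which takes $O(T^3)$ variables. Perspective terms extend this to the convex envelope of nonlinear costs, at the same size [13].

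Smaller descriptions are known in special cases. For piecewise linear costs and $a=b$, [12] restricts the output to finitely many levels and obtains size $O(T)$. For linear costs, [8] reports hulls for one-sided ramping and for two special ramp rates. For quadratic costs, [5] gives the envelope when ramping is absent.

We know of no earlier linear-size ideal formulation with both quadratic costs and binding ramp limits, and of no earlier lower bound on $R(T)$.

## III. METHODOLOGY FOR DETERMINING THE STATE DIMENSION

### A. Ramp memory

A *full-speed path* is a real sequence in which every step is $+a$ or $-b$. A *valley* is a period entered by $-b$ and left by $+a$. The *ramp memory* $K\in\{1,2,\dots,\infty\}$ is the supremum of the number of terms of a full-speed path in the open interval $(0,\Delta)$. A finite path has a translate in $(0,\Delta)$ exactly when its maximum and minimum differ by less than $\Delta$.

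Both steps are congruent to $a$ modulo $a+b$. The full-speed paths in $[0,a+b)$ are therefore the *rotations*

$$w_t=(\omega+ta)\bmod(a+b).\tag{5}$$

The valleys of a rotation are the periods with $w_t<\min\{a,b\}$. Any $n$ consecutive periods contain at least $\lfloor\rho n\rfloor$ valleys. Indeed, for $a\le b$ these are the periods at which $\lfloor(\omega+ta)/(a+b)\rfloor$ increases, and for $b<a$ we reverse time.

**Lemma 1**: $K$ is finite if and only if (1) holds. If $K$ is finite and $a/b$ is rational, then $K<(a+b)/g$. For every finite $H\le K$, some rotation has $H$ consecutive terms in $[0,\Delta)$.

Proof. Suppose (1) fails. The rotation with $\omega=0$ stays in $[0,a+b)$, and in $[0,a+b-g]$ in the rational case. Thus it stays in $[0,\Delta)$, and $K=\infty$.

Suppose (1) holds. Then $\Delta<a+b$, so every full-speed path in $(0,\Delta)$ is a rotation. In the rational case, $(a+b)/g$ consecutive terms take all values of one residue class modulo $g$ in $[0,a+b)$. Their spread is $a+b-g\ge\Delta$, so they do not fit in $(0,\Delta)$. In the irrational case the orbit is dense, so for some $n$, any $n$ consecutive terms of any rotation meet $[\Delta,a+b)$. ∎

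The next lemma shows that two dispatches lasting longer than $K$ periods can exchange their endings at no extra cost.

**Lemma 2**: Let $p,q$ be dispatches on $[1,m]$, where $m>K$. There are dispatches $p',q'$ with

$$p'_1=p_1,\quad p'_m=q_m,\quad q'_1=q_1,\quad q'_m=p_m,$$

such that, for every $t$ and every convex $\varphi$,

$$\varphi(p'_t)+\varphi(q'_t)\le\varphi(p_t)+\varphi(q_t).\tag{6}$$

Proof. Put $c=(p+q)/2$ and $h=(p-q)/2$. Define the ramping slack of $c$ and its partial sums by

$$\varepsilon_t=\min\{a-(c_{t+1}-c_t),\ b+(c_{t+1}-c_t)\}\ge0,\qquad A_t=\sum_{j<t}\varepsilon_j .$$

Two sequences $c\pm h'$ both obey the ramp limits exactly when $|h'_{t+1}-h'_t|\le\varepsilon_t$ for all $t$. This holds for $h$. With $\alpha=|h_1|$ and $\beta=A_m-|h_m|$, we obtain

$$|h_t|\ge\max\{\alpha-A_t,\ A_t-\beta\}.\tag{7}$$

We claim that $\alpha\le\beta$. Otherwise choose $\theta\in(\beta,\alpha)$, so that $|h_t|>|A_t-\theta|$ for all $t$. Round each step of $c$ to the nearer of $a$ and $-b$, obtaining a full-speed path $w$. The steps of $w-c$ have absolute values $\varepsilon_t$. Hence $w_t-c_t=\psi(A_t)$ for some 1-Lipschitz function $\psi$ on $\mathbb R$. Translate $w$ so that $\psi(\theta)=0$. Then

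$$|w_t-c_t|\le|A_t-\theta|<|h_t|.$$

Each $w_t$ lies strictly between $p_t$ and $q_t$, and therefore in $(0,\Delta)$. This contradicts $m>K$.

Since $0\le\alpha\le\beta\le A_m$, the function

$$\chi(A)=\operatorname{sgn}(h_1)[\alpha-A]^+-\operatorname{sgn}(h_m)[A-\beta]^+$$

is 1-Lipschitz. Set $h'_t=\chi(A_t)$. Then $h'_1=h_1$ and $h'_m=-h_m$, and (7) gives $|h'_t|\le|h_t|$. So $p'=c+h'$ and $q'=c-h'$ are dispatches with the required endpoints. They lie between $p$ and $q$ and have the same sum, which gives (6). ∎

### B. An ideal model of linear size

Assume (1), and put $m=\max\{K+1,L\}$. Runs of at most $2m-2$ periods receive their own output variables, as in [11]–[13]. A longer run is divided into a head, a sequence of links and a tail. These pieces are shared among all long runs.

Take nodes $\mathrm{off}_t$ for $1\le t\le T+1$ and $\mathrm{on}_t$ for $m\le t\le T-m+1$. Write $j^*=\min\{j+\ell+1,T+1\}$. Table I lists the arcs $e$ and their intervals $I_e\subseteq[1,T]$.

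TABLE I. ARCS OF THE MODEL

| Arc | From | To | $I_e$ |
|---|---|---|---|
| Idle | $\mathrm{off}_t$ | $\mathrm{off}_{t+1}$ | $\emptyset$ |
| Short run | $\mathrm{off}_i$ | $\mathrm{off}_{j^*}$ | an admissible run $[i,j]$ of at most $2m-2$ periods |
| Head | $\mathrm{off}_{t-m+1}$ | $\mathrm{on}_t$ | $[t-m+1,t]$ |
| Link | $\mathrm{on}_t$ | $\mathrm{on}_{t+1}$ | $[t,t+1]$ |
| Tail | $\mathrm{on}_t$ | $\mathrm{off}_{(t+m-1)^*}$ | $[t,t+m-1]$ |

Let $Q_e$ be the polytope of dispatches on $I_e$. For heads and short runs beginning after period 1, it includes the startup limit. For tails and short runs ending before $T$, it includes the shutdown limit. Let $I_e^+$ equal $I_e$, except that links and tails omit their first period. The model is

$$\min\ \sum_e\sum_{t\in I_e^+}y_e f(q_{e,t}/y_e)\tag{8}$$

subject to

$$y\ge0\text{ is a unit flow from }\mathrm{off}_1\text{ to }\mathrm{off}_{T+1},\qquad q_e\in y_eQ_e,\tag{9}$$

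$$\sum_{e\text{ entering }\mathrm{on}_t}q_{e,t}=\sum_{e\text{ leaving }\mathrm{on}_t}q_{e,t},\tag{10}$$

$$u_t=\sum_{e:\,t\in I_e^+}y_e,\qquad p_t=\sum_{e:\,t\in I_e^+}q_{e,t},\qquad s_t=\sum_{\text{non-idle }e\text{ leaving }\mathrm{off}_t}y_e.\tag{11}$$

Terms of (8) with $y_e=0$ are zero. For quadratic $f$, each term needs one rotated second-order cone. With binary $y$, the model describes exactly the schedules and their costs.

Conserving a continuous quantity at the nodes, as in (10), is the relaxation used for graphs of convex sets [15]. It is not exact in general, because it matches only averages. Lemma 2 makes it exact here.

**Theorem 1**: Under (1), for every convex $f$ and every $x$, the optimal value of (8)–(11) is $\hat C(x)$. The model has $O(m^2T)$ variables and constraints, and $R(T)\le6(2m+\ell)$.

Proof. Let $G(x)$ be the optimal value. Both $G$ and $\hat C$ are closed convex functions, and $G\le C$ on schedules. By conjugacy, it suffices to show that, after any linear function of $x$ is added to the cost, no feasible point of (9)–(11) is cheaper than the best schedule.

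After this addition, being on in period $t$ has a convex cost $f_t(p_t)$. Let $C_e(q)=\sum_{t\in I_e^+}f_t(q_t)$, plus the coefficient of $s_i$ if $e$ begins a run at $i$.

*Multipliers.* If $T<2m-1$, there are no on nodes, and this step and the next are unnecessary. Otherwise consider the network path of the run $[1,T]$, which has no startup or shutdown limit. Minimize $\sum_e C_e(q_e)$ along this path, with $q_e\in Q_e$ and consecutive pieces agreeing at each on node. Let $p^*$ be an optimal dispatch. The objective is finite and convex and the constraints are polyhedral, so the agreement equations have Lagrange multipliers $\nu_t$ [17, Thm. 28.2].

For every arc of the network, form $C_e^\nu$ from $C_e$ by adding $\nu_tq_t$ if $e$ enters $\mathrm{on}_t$ and subtracting $\nu_tq_t$ if $e$ leaves $\mathrm{on}_t$. Put $V_e=\min_{Q_e}C_e^\nu$. On each arc of the chosen path, and so on every link, $p^*$ attains $V_e$. Summing up to the node $\mathrm{on}_t$ shows that

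$$p^*\text{ minimizes }\sum_{j\le t}f_j(p_j)+\nu_tp_t\text{ over all dispatches on }[1,t].\tag{12}$$

*Heads and tails.* Let $e$ be a head on $[i,t]$, and let $q$ attain $V_e$. Apply Lemma 2 to $p^*$ and $q$ on these $m$ periods. We obtain $p'$ with $p'_i=p^*_i$, and $q'$ with $q'_i=q_i$ and $q'_t=p^*_t$. In particular, $q'\in Q_e$.

The sequence $(p^*_1,\dots,p^*_{i-1},p')$ is a dispatch, so (12) gives $C_e^\nu(p')\ge C_e^\nu(p^*)$. Then (6) gives $C_e^\nu(q')\le C_e^\nu(q)$. Thus every head has a minimizer that agrees with $p^*$ at its on node. Reversing time gives the same for every tail.

*Comparison.* Along any path from $\mathrm{off}_1$ to $\mathrm{off}_{T+1}$, these minimizers join into a schedule. Its cost is $\sum_eV_e$, since the multipliers cancel. By (10), they also cancel for any feasible $(y,q)$, whose cost is therefore

$$\sum_e y_eC_e^\nu(q_e/y_e)\ge\sum_e y_eV_e.$$

The network is acyclic, so $y$ is a convex combination of paths. The right side is thus an average of costs of schedules, and $G=\hat C$.

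*Size.* There are $O(mT)$ arcs, each with $O(m)$ variables and constraints. Assign each arc to the period of its initial node. Omitting the redundant flow equation at $\mathrm{off}_{T+1}$, there are at most six equations per period. Those of period $t$ involve only arcs assigned to $[t-2m-\ell,t]$. Let $z_\tau$ list the contributions of arcs assigned to periods up to $\tau$ to the equations of the next $2m+\ell$ periods. Minimizing out each stage's arc variables gives a staged formulation with $r_\tau\le6(2m+\ell)$. ∎

*Remark 1*: The proof allows a different convex cost in each period. Condition (1) also holds whenever $\max\{a,b\}\ge\Delta$, so Theorem 1 covers all units with one-sided ramping.

### C. The lower bound

We construct many schedules that the state vector must distinguish, even after averaging. The argument is a convex version of the fooling set method (see [16]), using Radon partitions and the classical proof of the majorization inequality.

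A *ladder with $n$ rungs at $\tau$* consists of a full-speed path $w$, offsets $\xi_1>\dots>\xi_n$, and valleys

$$3\le v_1<\dots<v_n\le\tau<v'_n<\dots<v'_1\le T-2,\qquad v'_n-v_n\ge L,$$

such that

$$0\le w_t+\xi_k\le\Delta\ \text{ on }[v_k,v'_k],\qquad w_t+\xi_k\le\min\{a,b\}\ \text{ at }t=v_k,v'_k.\tag{13}$$

*Rung* $k$ is a schedule $x^k$ with a single run, whose output is $p^k_t=w_t+\xi_k$ on $[v_k,v'_k]$. If its output at $v_k$ exceeds $\sigma$, the run begins one period earlier with output $\sigma$. If its output at $v'_k$ exceeds $\delta$, the run ends one period later with output $\delta$. By (13), each rung is feasible.

Valleys are never adjacent, so the start periods $i_k$ satisfy $i_k\le v_k<i_{k+1}$. Also $p^1_t\ge\dots\ge p^n_t$ in every period.

Call a level *exposed* for a convex function if some supporting line touches the graph only at that level.

**Lemma 3**: Let $\lambda$ be a probability vector. Let $X$ be a random schedule with outputs $P_t$ such that $\mathbb EX_t=\sum_k\lambda_kx^k_t$ for $t\le\tau$. Within $[1,\tau]$, $X$ is on exactly during $[i_J,\tau]$, for a random index $J$ with law $\lambda$. For every $t\le\tau$ and convex $\varphi:\mathbb R\to\mathbb R$,

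$$\mathbb E\varphi(P_t)\ge\sum_k\lambda_k\varphi(p^k_t).\tag{14}$$

If equality holds and $p^k_t$ is exposed for $\varphi$, then $P_t=p^k_t$ almost surely on $\{J=k\}$.

Proof. Almost surely $X$ is off at $1$ and on at $\tau$. Its shutdown indicators $s_t-u_t+u_{t-1}$ have mean zero for $2\le t\le\tau$. So it starts exactly once in $[1,\tau]$, and the means of $s_t$ give the law of $J$.

Put

$$D_k(t)=\mathbb E\big[(P_t-p^J_t)\,1_{\{J\le k\}}\big].$$

We have $D_n(t)=0$ and $D_k(1)=0$. We show by induction on $t$ that $D_k(t)\ge0$ for $k<n$.

If $t<i_{k+1}$, both outputs vanish on $\{J>k\}$, so $D_k(t)=D_n(t)=0$. Otherwise $t-1\ge v_k$, and there are two cases.

- The step of $w$ into $t$ is $-b$. Rungs $1,\dots,k$ fall at full speed, so $P-p^J$ cannot decrease on $\{J\le k\}$.
- The step is $+a$. Then $t$ is not a valley, so each rung is off at $t$, starts at $t$ with output $\sigma$, or rises by $a$. Hence $P-p^J$ cannot increase on $\{J>k\}$.

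Since $D_n=0$, both cases give $D_k(t)\ge D_k(t-1)$.

Choose subgradients $\gamma_1\ge\dots\ge\gamma_n$ of $\varphi$ at $p^1_t,\dots,p^n_t$. At an exposed level, choose one whose line touches only there. Summation by parts gives

$$\mathbb E[\varphi(P_t)-\varphi(p^J_t)]\ge\mathbb E[\gamma_J(P_t-p^J_t)]=\sum_{k<n}(\gamma_k-\gamma_{k+1})D_k(t)\ge0.$$

This proves (14) and its equality case. ∎

Time reversal exchanges $(a,\sigma)$ with $(b,\delta)$ and preserves ladders. So Lemma 3 has a mirror version for $t>\tau$, in which an index $J'$ records where the run ends.

Call a ladder *pinned* if it satisfies either of the following conditions:

- (P1) Each rung takes a level exposed for $f$ at some period in $[v_n,\tau]$.
- (P2) Each rung $k$ has output zero at $v_k$.

**Lemma 4**: If there is a pinned ladder with $n$ rungs at $\tau$, then every ideal staged formulation has $r_\tau\ge n-2$.

Proof. Suppose $n\ge r_\tau+3$. For each rung choose states $z^k$ within $\epsilon$ of the infimum in (4). The vectors $(1,\xi_k,z^k_\tau)$ are linearly dependent. Splitting a dependence by sign gives probability vectors $\lambda,\mu$ with disjoint supports such that

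$$\sum_k\lambda_k\xi_k=\sum_k\mu_k\xi_k\tag{15}$$

and $\sum_k\lambda_kz^k_\tau=\sum_k\mu_kz^k_\tau$.

Let $x^{\lambda\mu}$ be the $\lambda$-average of the rungs up to $\tau$, followed by their $\mu$-average after $\tau$. The averaged states agree at $\tau$, so convexity of the $F_t$ gives

$$\hat C(x^{\lambda\mu})+\hat C(x^{\mu\lambda})\le\sum_k(\lambda_k+\mu_k)C(x^k)+2\epsilon.\tag{16}$$

Let $\epsilon\to0$ along a sequence on which $(\lambda,\mu)$ converges. Disjointness and (15) persist, and lower semicontinuity gives (16) with $\epsilon=0$.

Take random schedules attaining the two values on the left of (16). Lemma 3 and its mirror version, with $\varphi=f$, give the opposite inequality period by period. Hence equality holds in every period for both schedules.

Consider the schedule for $x^{\lambda\mu}$. It is on throughout $[v_n,\tau+1]$, and by (15) its mean output there is $w_t+\sum_k\lambda_k\xi_k$. A mean can move at full speed only if every realization does. Thus $P_t-w_t$ is almost surely constant on this interval.

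This constant is $\xi_J$. Under (P1), that is the equality case of Lemma 3. Under (P2), every rung starts at zero just after a down-step of $w$. Up to $\tau$, the difference $P-p^J$ then cannot increase at an up-step or decrease at a down-step. It starts at zero and has mean zero, so it stays zero.

In either case $P_{\tau+1}=p^J_{\tau+1}$. The mirror version of (14), with $\varphi(p)=p^2$, now gives

$$\sum_k\lambda_k(p^k_{\tau+1})^2\ge\sum_k\mu_k(p^k_{\tau+1})^2.$$

The same argument for $x^{\mu\lambda}$ gives the reverse inequality. The equality case therefore yields $P_{\tau+1}=p^{J'}_{\tau+1}$, where $J'$ has law $\mu$. The offsets are distinct, so $J=J'$ and $\lambda=\mu$, a contradiction. ∎

**Theorem 2**: If $f$ is strictly convex, then

$$\frac\rho2\big(\min\{K,T\}-L\big)-4\ \le\ R(T)\ \le\ \min\{3T,\ 12(K+L)+6\ell\}.\tag{17}$$

Consequently, $R(T)$ is bounded if (1) holds, and $R(T)=\Theta(T)$ otherwise.

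Proof. The upper bound follows from Section II.B and Theorem 1, since $m\le K+L$.

Put $H=\min\{K,T\}$, and place the rotation from Lemma 1 on $[1,H]$. Choose equally many valleys in $[3,\tau]$ and $[\tau+L,H-2]$. Sufficiently small distinct positive offsets satisfy (13). Every level is exposed for $f$, so (P1) holds. Lemma 4 gives

$$r_\tau\ge\big\lfloor\rho\min\{\tau-2,\ H-\tau-L-1\}\big\rfloor-2.\tag{18}$$

Taking $\tau=2+\lfloor(H-L-3)/2\rfloor$ and using $\rho\le1/2$ proves the lower bound, which is trivial if $H\le L+4$. The last assertion follows from Lemma 1. ∎

**Corollary 1**: Suppose $f$ is strictly convex and (1) fails. An ideal $M$-period window model with at most $k$ variables per period satisfies $k(M-1)\ge\rho(T-L)/2-4$. It has $\Omega(T^2/M)$ variables in total.

Proof. The staged form of the model has $r_\tau\le k(M-1)$, and each variable occurs in at most $M-1$ state vectors. Apply (17), and sum (18) over $\tau$. ∎

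*Remark 2*: These bounds allow arbitrarily many convex constraints of any kind. They count the variables that link past and future. They do not bound the total size of a formulation whose constraints join distant periods.

### D. MILP approximations

In the mixed integer linear (MILP) models of [1], the quadratic cost is replaced by a piecewise linear one. Only finitely many levels are then exposed, and the threshold changes.

**Theorem 3**: Let $f$ be piecewise linear with $B\ge0$ breakpoints in $(0,\Delta)$.

1) $R(T)$ is bounded if and only if $a/b$ is rational or $\Delta<a+b$.

2) If $a/b$ is rational, then $R(T)\le L(B+4)(\Delta/g+1)+\ell$.

3) Suppose $\Delta>a+b$ and $\kappa\in(0,\Delta)$ is a breakpoint. Put
$$\eta=\min\{a/2,\ b/2,\ \Delta-a-b,\ \kappa,\ \Delta-\kappa\}.$$
If $a/b$ is rational, then $R(T)\ge\lfloor\eta/g\rfloor-2$ for all large $T$. Otherwise $R(T)=\Theta(T)$.

The case $B=0$ concerns the single-unit polytope itself. Part 2 adapts the level discretization of [12]. Part 3 shows that its dependence on $1/g$ cannot be avoided by another choice of state variables.

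## IV. NUMERICAL EXAMPLES AND ANALYSIS

The following values are exact evaluations of the results above. No solver experiments were performed.

For $\Delta<a+b$, (5) shows that $K$ is the supremum of the $n$ for which $0,a,\dots,(n-1)a$ leave a gap longer than $a+b-\Delta$ on a circle of length $a+b$. Table II applies this rule.

TABLE II. UNITS WITH $\Delta=100$ MW AND STRICTLY CONVEX QUADRATIC COST

| $a$ | $b$ | $a+b-g$ | $K$ | $R(T)$ |
|---|---|---|---|---|
| 100 | 100 | 100 | 1 | bounded |
| 90 | 60 | 120 | 4 | bounded |
| 70 | 50 | 110 | 6 | bounded |
| 70 | 70 | 70 | $\infty$ | $\Theta(T)$ |
| 60 | 50 | 100 | 10 | bounded |
| 60 | 45 | 90 | $\infty$ | $\Theta(T)$ |
| 60 | 41 | 100 | 100 | bounded |

A faster unit can be harder to formulate. The unit with limits $(70,50)$ has an ideal model of linear size. Raising its ramp-down limit to 70 lets it oscillate at full speed forever without reaching an output bound, and no bounded state then suffices. The last row shows that a finite memory can still be long near the threshold.

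For any unit with $a=b<\Delta$ and $L=8$, a week of hourly periods requires $R(168)\ge36$. An ideal three-period window model would need at least 18 variables per period, whatever its constraints. The 3P-HD model of [1] has five, apart from the startup cost variable.

## V. CONCLUSION

For strictly convex costs, the state dimension of a unit is governed by how long the unit can ramp at full speed without touching an output bound. This length is finite exactly under (1), and we have then given an ideal formulation of linear size. The condition requires $a+b>\Delta$, so this formulation applies to fast or one-sidedly constrained units. For every unit that violates (1), no fixed window with a fixed number of state variables is ideal for all horizons. Piecewise linear costs restore a bounded state for commensurable ramp limits, but its dimension can grow in proportion to $1/\gcd(a,b)$.

## APPENDIX. PROOF OF THEOREM 3

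*Part 2.* Let $\Lambda$ be the set of points of $[0,\Delta]$ congruent modulo $g$ to $0$, $\Delta$, $\sigma$, $\delta$ or a breakpoint. Then $|\Lambda|\le(B+4)(\Delta/g+1)$.

Add any linear function to $C$. Fix the commitment of an optimal schedule and a linear piece of $f$ containing each output, and take an optimal vertex of the resulting linear program. Every maximal block of periods joined by tight ramp constraints contains a tight bound, since otherwise the block could be shifted both ways. So all outputs at this vertex lie in $\Lambda$. By conjugacy, (3) is unchanged if only schedules with outputs in $\Lambda$ are used.

These schedules are the paths of a layered network. A node records either a level and the up time capped at $L$, or the down time capped at $\ell$. The counters start at their caps in period 1. Let $z_t$ be the flow through the nodes of layer $t$. Let $F_t$ charge the mean production cost and require a flow from $z_{t-1}$ to $z_t$ with averages $x_t$. Path decomposition shows that this formulation is ideal, and $r_t\le L|\Lambda|+\ell$.

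*Part 3.* Put $\beta=[\kappa-a-b]^+$ and $\tau=\lfloor2T/3\rfloor$. Let $\beta_t=\beta$ for $T/3\le t<\tau$, and $\beta_t=0$ otherwise. Starting from $w_1=0$, step by $+a$ when $w_t<b+\beta_t$ and by $-b$ otherwise.

This path stays in $[0,\beta+a+b)\subseteq[0,\Delta-\eta]$. Within $\lceil\Delta/\min\{a,b\}\rceil$ steps of each change of $\beta_t$, it enters $[\beta_t,\beta_t+a+b)$ and follows a translated rotation. In the middle third, this interval contains $[\kappa-\eta,\kappa)$.

Choose $n$ valleys with $w_t<\eta$ in each outer third. In the middle third, choose $n$ periods $t_k$ with distinct values $w_{t_k}\in[\kappa-\eta,\kappa)$. Set $\xi_k=\kappa-w_{t_k}\in(0,\eta]$, numbered in decreasing order. Then (13) holds, and rung $k$ takes the exposed level $\kappa$ at $t_k$. For large $T$ this is a ladder satisfying (P1).

If $a/b$ is rational, each rotation periodically visits every multiple of $g$ in its interval. So $n=\lfloor\eta/g\rfloor$ is possible for large $T$. If $a/b$ is irrational, the values are distinct, and the proportion of visits to an arc tends to its relative length, uniformly in the starting point [18]. So $n=\big(\eta/(3(a+b))-o(1)\big)T$ is possible. Lemma 4 and $R(T)\le3T$ complete this part.

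*Part 1.* Sufficiency follows from Part 2 and Theorem 1. For necessity, let $a/b$ be irrational and $\Delta\ge a+b$, and fix $n$. Take a rotation $(w_t)_{t\in\mathbb Z}$ that never equals zero, and choose valleys $L<v'_n<\dots<v'_1$.

The backward orbit is dense and positive, so it sets infinitely many record lows. We can therefore choose $v_1<\dots<v_n\le0$ with

$$w_{v_k}<w_t\quad\text{for }v_k<t\le v'_1.$$

Each $v_k$ is a valley, because $w_{v_k}<w_{v'_1}<\min\{a,b\}$. The offsets $\xi_k=-w_{v_k}$ are strictly decreasing and satisfy (13) and (P2). Take $\tau=0$, and translate time so that $v_1=3$. Lemma 4 gives $R(T)\ge n-2$ for all large $T$. Since $n$ was arbitrary, $R(T)\to\infty$. ∎
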